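# Definability of learning criteria in the degrees of learning complexity

Claude

*Autonomous unpublished manuscript*

Case and Kötzing compare sets of computable functions by means of left-invertible effective operators, and show that the complete sets for a robust learning criterion are its epitomizers. We ask whether the resulting partial order of degrees, with no further structure, determines what is learnable. It does: finite, explanatory and behaviourally correct learnability, and the degrees of their epitomizers, are first-order definable without parameters. More generally, we *characterize* the definable robust criteria. They are those that are definable in second-order arithmetic and that, for some $n$, allow one more isolated function to be added to any learnable set with at least $n$ isolated functions. The second condition comes from a symmetry of the order. There are $2^{2^{\aleph_0}}$ automorphisms, but each preserves every degree up to finitely many isolated functions. We also characterize the definable degrees and the degrees fixed by all automorphisms.

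**Keywords: inductive inference; epitomizers; robust learning criteria; degree structures; definability; automorphisms**

## 1. Introduction

This study belongs to the theory of learning computable functions in the limit. A learner receives the values of a function one at a time, say $1,2,4,8,\ldots$, and after each value may conjecture a program. Under Gold's criterion [1], now called **Ex**, the conjectures must converge to a correct program. Under **Fin** the first conjecture must be correct, and under **Bc** all but finitely many must be [2]. A set of functions, or *task*, is learnable if one learner succeeds on all its members.

Freivalds *et al.* [3] proposed comparing the difficulty of tasks by reductions. Their reducibility is defined in terms of a learning criterion. Case & Kötzing [4] introduced reducibilities that mention no criterion at all. For the one considered here, $S\le T$ means that an effective operator maps $S$ into $T$ and another undoes it. They showed that the complete tasks for a robust criterion *epitomize* it: they witness every separation of that criterion from a robust criterion that is not at least as powerful.

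Thus all robust criteria live in a single partial order $\mathcal D$, the degrees of $\le$. This suggests a question in the opposite direction. *Given only the order $\mathcal D$, can one tell which degrees are learnable?* There are two reasons for doubt.

(a) The reducibility resembles many-one reducibility, and no non-zero many-one degree is definable in the order of all many-one degrees [5, ch. VI].

(b) The order $\mathcal D$ turns out to have as many automorphisms as its cardinality permits (theorem 7.3).

Nevertheless, the answer is yes for the standard robust criteria. For example, the **Fin**-epitomizers form the least non-zero degree with no immediate predecessor (theorem 4.3). Our main result, theorem 3.4, says exactly which robust criteria are first-order definable in $\mathcal D$. Apart from definability in second-order arithmetic, the only obstruction is that the order cannot count large numbers of isolated points.

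The closest work in learning theory concerns intrinsic complexity. Jain *et al.* [6] characterize complete tasks by topological and algorithmic properties, and Jain & Sharma [7] embed finite partial orders into the degrees for language learning. Our definitions use the order alone. The **Fin**-learnable part of $\mathcal D$ comes from the recursive equivalence types of Dekker & Myhill [8], compared by embeddability. Second-order arithmetic has been coded into the algebra of these types [9] and into many reducibility orderings [10]. Coding arithmetic does not by itself identify any particular degree, as the many-one degrees show. Our theorem 6.4 follows the pattern of the theorem of Nies *et al.* [11] on definability up to the double jump in the recursively enumerable degrees. For comparison, the Turing jump is definable [12], and rigidity of the Turing degrees has recently been announced [13].

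Three ideas in the proofs have earlier sources. Diagonalizing against homeomorphisms goes back to Kuratowski [14]. Recovering a space from its homeomorphisms is the theme of Rubin [15]. Computing a map by iterating its conjugate of a shift is used by Kjos-Hanssen [16].

Section 2 contains preliminaries, and §3 states the main theorem. In §4 we define several classes of very thin tasks inside $\mathcal D$. In §5 we use such tasks to make individual functions, and computable maps between them, visible to the order. Section 6 identifies each degree up to finitely many isolated points. Section 7 treats automorphisms and proves the main theorem, and §8 applies it to particular criteria. We do not determine the automorphism group as an abstract group.

## 2. Mathematical preliminaries

### (*a*) *Notation and definitions*

For computability theory we refer to Rogers [17]. We fix an acceptable programming system $\varphi$ and a computable pairing bijection $\langle\cdot,\cdot\rangle$. The set of total computable functions is $\mathcal R$, and a *task* is a subset of $\mathcal R$. The constantly zero function is $\bar0$.

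For $n\in\mathbb N$ and $g,g'\in\mathcal R$, we write $(n,g)$ for the function with values $n,g(0),g(1),\ldots$, and $(g,g')$ for the interleaving of $g$ and $g'$. Thus $\mathbb N\times S$ and $S\times T$ are tasks whenever $S$ and $T$ are.

We give $\mathcal R$ its usual topology, in which a basic open set consists of the extensions of a finite sequence. The closure of $S$ is $\overline S$, and $\mathrm{Iso}(S)$ is the set of isolated points of $S$. 'Almost all' means 'all but finitely many'.

In a partial order, $[\mathbf a,\mathbf b]=\{\mathbf x\mid\mathbf a\le\mathbf x\le\mathbf b\}$. If this interval has exactly two elements, then $\mathbf a$ is a *lower cover* of $\mathbf b$, and $\mathbf b$ is an *upper cover* of $\mathbf a$.

A relation on tasks is *analytical* iff the corresponding relation on the index sets $\{p\mid\varphi_p\in S\}$ is definable without parameters in the standard model of second-order arithmetic.

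### (*b*) *Learning in the limit*

A learner is a partial computable function from finite sequences to programs and the symbol '?'. Suppose it is defined on all initial segments of $g$. It **Ex**-learns $g$ iff its outputs on these converge to a program for $g$. It **Fin**-learns $g$ iff exactly one program occurs among the outputs, and this program computes $g$. It **Bc**-learns $g$ iff almost all outputs are programs for $g$. For a criterion $I$, the set of $I$-learnable tasks is $\mathfrak S(I)$.

We write $S\le T$ iff there are effective operators $\Theta,\hat\Theta$ with $\Theta(S)\subseteq T$ and $\hat\Theta(\Theta(g))=g$ for all $g\in S$. This is the relation $\le^{\mathfrak C_{\rm eff}}$ of [4]. The words *robust* and *epitomizer* likewise refer to the set $\mathfrak C_{\rm eff}$ of all effective operators. We need only the following facts about them.

**Theorem 2.1 ([4, 3.6, 3.7, 5.1, 6.1, 6.3 and 6.4]).** *If $I$ is robust, then $\mathfrak S(I)$ is downward closed under $\le$, and the epitomizers of $I$ are the $\le$-greatest members of $\mathfrak S(I)$. The criteria* **Fin**, **Ex** *and* **Bc** *are robust and have, respectively, the epitomizers*

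$$\mathcal N=\mathbb N\times\{\bar0\},\qquad \mathcal S_{\rm FinSup}=\{g\in\mathcal R\mid\forall^\infty x:g(x)=0\},\qquad \{g\in\mathcal R\mid\forall^\infty x:\varphi_{g(x)}=g\}.$$

## 3. Concept definitions

In this section we restate the reducibility topologically and formulate the main theorem.

**Definition 3.1.** A map $e$ from a task into $\mathcal R$ is *computable* iff one oracle machine computes $e(g)$ from $g$ for every $g$ in its domain. It is an *embedding* iff it is injective and both $e$ and $e^{-1}$ are computable. Its domain and range are then *copies* of each other, written $\cong$. A set $D\subseteq S$ is *decidable in* $S$ iff one oracle machine decides, given $g\in S$, whether $g\in D$.

By the Myhill–Shepherdson theorem [17], effective operators are restrictions of recursive operators. Hence $S\le T$ iff there is an embedding of $S$ into $T$. Embeddings are homeomorphisms onto their ranges, and they are closed under restriction, inversion and composition.

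Let $\mathcal D$ be the partial order of degrees of $\le$. The degree of $S$ is $\deg S$ or $\mathbf s$, and similarly for other letters. The least degree is $\mathbf 0=\deg\emptyset$ and the greatest is $\deg\mathcal R$. We often use that every degree below $\mathbf s$ is represented by a subset of $S$. *Definable* means first-order definable in $(\mathcal D,\le)$, without parameters unless these are mentioned.

**Definition 3.2.**

(a) Let $S+1=(\{0\}\times S)\cup\{(1,\bar0)\}$, and let $S+n$ be the $n$-fold iterate.

(b) We write $S\le^+T$ iff $S\le T+n$ for some $n$. The associated equivalence relation is $\equiv^+$.

(c) A task $S$ is *proper* iff $\mathcal R\not\le S$.

**Lemma 3.3.**

(a) *There is a countable set $\mathcal M$ of embeddings, closed under inversion, such that every embedding is a restriction of a member of $\mathcal M$.*

(b) *Every bijection between finite tasks is an embedding. If $F$ consists of $n$ functions outside $\overline S$, then $S\cup F\cong S+n$.*

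(c) *Every non-empty open set includes a copy of $\mathcal R$. If $S_0,S_1,\ldots$ are proper, so is $\{(n,g)\mid g\in S_n\}$.*

(d) *$S\le T$ iff $S+1\le T+1$.*

(e) *If $S\le T$ and $\mathrm{Iso}(S)\not\cong\mathrm{Iso}(T)$, then $S+1\le T$.*

*Proof.* Regarding (a): For each pair of machines, take the largest embedding that they compute and invert.

Regarding (b): Use a finite table of separating prefixes and programs.

Regarding (c): Prefixing a fixed finite sequence is an embedding. An embedding of $\mathcal R$ into the displayed set maps some non-empty open set into a single $\{n\}\times S_n$, by continuity.

Regarding (d): The direction '$\Rightarrow$' is clear. Let $e$ embed $S+1$ into $T+1$. If a point is sent to the added point of $T+1$, then it is isolated. Exchanging it with the added point of $S+1$ is an embedding. After this exchange, $e$ maps the copy of $S$ into the copy of $T$.

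Regarding (e): A dense subset of $T$ has the same isolated points as $T$. Hence a copy of $S$ in $T$ is not dense, and (b) applies. ■

The following is our main theorem. By theorem 2.1 it applies to $\mathfrak S(I)$ for every robust criterion $I$. It is proved in §7.

**Theorem 3.4 (Definability theorem).** *Let $\mathfrak S$ be a set of tasks that is downward closed under $\le$. The set of degrees of members of $\mathfrak S$ is definable iff both of the following hold.*

(a) *$\mathfrak S$ is analytical.*

(b) *There is $n\in\mathbb N$ such that $S+1\in\mathfrak S$ for every $S\in\mathfrak S$ with at least $n$ isolated points.*

## 4. Connection to isols

Isols [8] are an effective analogue of Dedekind-finite cardinals. Here we study the corresponding tasks, for which covers in $\mathcal D$ amount to single points.

**Definition 4.1.** A task $V$ is *immune* iff $\mathcal N\not\le V$. A task $C$ is *independent* iff every embedding of a subset of $C$ into $C$ moves only finitely many points. An *anchor* is a non-empty independent task without isolated points.

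Immunity and independence are preserved by passing to subsets and copies, and by adding finitely many points. Independent tasks are immune, since $\mathcal N$ is not independent.

**Lemma 4.2.** *Let $V$ be immune.*

(a) *For finite $F\subseteq V$, an embedding of $V\setminus F$ into $V$ omits at most $|F|$ points of $V$.*

(b) *Every task of degree $\mathbf v$ is a copy of $V$.*

(c) *The lower covers of $\mathbf v$ are exactly the degrees of $V\setminus\{x\}$ for $x\in V$.*

*Proof.* Regarding (a): Let $e$ be the embedding. From an omitted point $x_0$, form $x_{k+1}=e(x_k)$ for as long as this is defined. These sequences have no repetitions and are pairwise disjoint. Each finite one ends in $F$, so it suffices to exclude an infinite one.

Suppose $O=\{x_0,x_1,\ldots\}$ is infinite. We can compute $x_k$ from $k$. If $x_0$ is isolated in $O$, we can also compute $k$ from $x_k$, by applying $e^{-1}$ until an isolating prefix of $x_0$ appears. Otherwise, we can search for $x_{k_0},x_{k_1},\ldots$ whose first disagreements with $x_0$ occur at strictly increasing arguments. Then $n$ can be computed from $x_{k_n}$. In both cases $\mathcal N\le V$, a contradiction.

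Regarding (b): Given embeddings $V\to V'\to V$, their composition is onto by (a). Hence so is the second.

Regarding (c): By (a), $V\setminus\{x\}<V$, and a subset of $V$ that includes a copy of $V\setminus\{x\}$ is either that copy or $V$. So we have a lower cover. Every degree strictly below $\mathbf v$ is represented by a subset of some $V\setminus\{x\}$, so there are no others. ■

**Theorem 4.3.** *The degree of the* **Fin**-*epitomizers is the least non-zero degree without a lower cover. In particular, immunity is definable.*

*Proof.* By lemma 4.2, every non-zero degree not above $\deg\mathcal N$ has a lower cover. If $S<\mathcal N$, then $S+1$ is immune and $S+1\le\mathcal N+1\cong\mathcal N$. Thus $S<S+1<\mathcal N$. ■

The next lemma is the only diagonalization we need.

**Lemma 4.4.** *Let $\mathcal B\ne\emptyset$ and $\mathcal E$ be countable families of infinite tasks. There is an independent $C\subseteq\bigcup\mathcal B$ that meets every member of $\mathcal B$ in an infinite set and includes no member of $\mathcal E$.*

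*Proof.* List $\mathcal B$ as $B_0,B_1,\ldots$, repeating each member infinitely often. List $\mathcal E$ as $E_0,E_1,\ldots$ and $\mathcal M$ as $m_0,m_1,\ldots$. At stage $k$, if $E_k$ exists, forbid forever one of its points not yet chosen. Then choose $c_k\in B_k$, not forbidden and different from $c_j$ and $m_i(c_j)$ for all $i,j<k$.

Let $C=\{c_k\mid k\in\mathbb N\}$. If $m_i(c_j)=c_k$ with $j\ne k$, and $m_i^{-1}=m_{i'}$, then $\max(j,k)\le\max(i,i')$. So $C$ is independent. ■

In particular, every infinite task has an infinite independent subset. Two disjoint infinite parts of such a subset are incomparable. Hence $S$ is finite iff $[\mathbf0,\mathbf s]$ is a chain, and finiteness is definable.

Write $\mathbf b\sqsubseteq\mathbf a$ iff every infinite degree below $\mathbf b$ has an infinite common lower bound with $\mathbf a$. This relation is definable. Directly from the definition of independence,

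$$\text{for } A\subseteq B\text{ with } B\text{ independent:}\qquad \mathbf b\sqsubseteq\mathbf a\iff B\setminus A\text{ is finite}.\tag{4.1}$$

**Lemma 4.5.** *Let $C$ be independent, and let $e$ be an embedding with domain $C$ such that $e(c)\in C$ implies $e(c)=c$. The sets $\{c,e(c)\}$, called fibres, partition $V=C\cup e(C)$. Every embedding of a subset of $V$ into $V$ keeps almost all points in their fibres. Furthermore, $V$ is immune.*

*Proof.* The first assertion is immediate. For the second, given the embedding $f$, apply independence to the four maps $a^{-1}\circ f\circ b$ with $a,b\in\{\mathrm{id}_C,e\}$. If $V$ included a copy of $\mathcal N$, the successor map on that copy would now yield an infinite fibre. ■

**Proposition 4.6.** *Independence is definable.*

*Proof.* For $\mathbf a\le\mathbf b$, let $H(\mathbf a,\mathbf b)$ be the set of $\mathbf y\in[\mathbf a,\mathbf b]$ such that $[\mathbf a,\mathbf y]$ is not a chain. We show that $W$ is independent iff, whenever $\mathbf a\le\mathbf b\le\mathbf w$ and $\mathbf b\sqsubseteq\mathbf a$, the set $H(\mathbf a,\mathbf b)$ is empty or has a minimal element.

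'$\Rightarrow$': Choose representatives $A\subseteq B\subseteq W$. By (4.1), $n=|B\setminus A|$ is finite. By lemma 4.2(a), a subset of $B$ that includes a copy of $A$ omits at most $n$ points. A strictly descending sequence in $[\mathbf a,\mathbf b]$ can be represented by strictly descending subsets of $B$, and is therefore finite.

'$\Leftarrow$': Suppose an embedding $e$ moves infinitely many points of $W$ to other points of $W$. Let $C$ be an infinite independent set of such points. After finitely many deletions, $C\cap e(C)=\emptyset$. By passing to an infinite subset, we may assume that $C$ and $e(C)$ each have at most one accumulation point. After deleting at most two fibres, $B=C\cup e(C)$ is discrete. Clearly $\mathbf b\sqsubseteq\mathbf c$.

For $Y\subseteq B$, let $d(Y)$ be the set of fibres included in $Y$. By lemma 4.5, $Y\le Y'\subseteq B$ implies that $d(Y)\setminus d(Y')$ is finite. Now let $Y$ include a copy $C'$ of $C$. This copy has exactly one point in almost every fibre.

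*Case 1*: $d(Y)$ is finite. Then $Y\setminus C'$ is finite, and $Y\cong C+k$ for some $k$, by discreteness. The same applies to every degree in $[\mathbf c,\mathbf y]$, so this interval is a chain.

*Case 2*: $d(Y)$ is infinite. Split it into infinite sets $D_0,D_1$, and let $Y_i=C'\cup\bigcup D_i$. Then $d(Y_i)$ differs finitely from $D_i$. Hence $Y_0$ and $Y_1$ are incomparable, lie strictly below $Y$, and again fall under case 2.

Thus $H(\mathbf c,\mathbf b)$ contains $\mathbf b$ and has no minimal element. ■

**Proposition 4.7.** *Let $\mathbf a$ be an upper cover of an independent degree $\mathbf c$. Then $\mathbf a=\mathbf c+1$ iff there is $\mathbf b>\mathbf a$ with $[\mathbf c,\mathbf b]=\{\mathbf c,\mathbf a,\mathbf b\}$. Consequently, the degrees of anchors are definable.*

*Proof.* '$\Rightarrow$': Obtain $B$ by adding to $C$ two points outside $\overline C$. An embedding of $C$ into $B$ moves finitely many points, so by continuity it fixes all non-isolated ones. It therefore omits only isolated points of $B$, and at most two. Hence $[\mathbf c,\mathbf b]=\{\mathbf c,\mathbf c+1,\mathbf c+2\}$.

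'$\Leftarrow$': Suppose $\mathbf a\ne\mathbf c+1$ and $\mathbf b>\mathbf a$. By lemma 4.2, we can choose representatives $C\subset A\subset B$ with $A=C\cup\{x\}$. Necessarily $x\in\overline C$. Take $y\in B\setminus A$. An embedding of $A$ into $C\cup\{y\}$ would fix almost all of $C$, and hence $x$, which is impossible. So $\deg(C\cup\{y\})$ is an element of $[\mathbf c,\mathbf b]$ that is neither $\mathbf c$ nor above $\mathbf a$.

Finally, by lemmas 3.3(b) and 4.2, an independent $W$ has an isolated point iff $\mathbf w=\mathbf c+1$ for some lower cover $\mathbf c$ of $\mathbf w$. ■

## 5. Frames

All singletons have the same degree, so the order does not directly distinguish individual functions. We distinguish them by attaching an anchor that accumulates to them and cannot be moved. The outcome is theorem 5.7.

**Definition 5.1.** A *frame* is a pair $(W,U)$ with $W\subseteq U$ such that $W$ is an anchor and every embedding of a cofinite subset of $W$ into $U$ is the identity. Its set of *points* is
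$$P(W,U)=(U\cap\overline W)\setminus W.$$

The condition says that each cofinite subset of $W$ has exactly one embedding into $U$. By lemma 4.2(b), it holds for all representatives $W\subseteq U$ of $\mathbf w,\mathbf u$ if it holds for one such pair. We then also call $(\mathbf w,\mathbf u)$ a frame. In a frame $U$ is proper, since $\mathcal R$ includes two disjoint copies of $W$.

**Proposition 5.2.** *Being a frame is definable.*

*Proof.* Let $W\subseteq U$ with $W$ an anchor. We show that $(W,U)$ is a frame iff the following holds.

> Whenever $\mathbf c<\mathbf w_0\le\mathbf w\sqsubseteq\mathbf w_0$ and $\mathbf v\in[\mathbf w_0,\mathbf u]$ is immune, some lower cover of $\mathbf v$ is above $\mathbf c$ but not above $\mathbf w_0$.

'$\Rightarrow$': Choose representatives $C\subset W_0\subseteq W$ and $V\subseteq U$. By (4.1), $W_0$ is cofinite in $W$. It is therefore its own only copy in $U$, and $W_0\subseteq V$. For $x\in W_0\setminus C$, the degree of $V\setminus\{x\}$ is as required.

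'$\Leftarrow$': Let $e$ be a non-identity embedding of a cofinite subset of $W$ into $U$. The moved points form a non-empty open subset of $W$, so there are infinitely many. Only finitely many are moved into $W$. Delete these from the domain, and call the result $W_0$. Lemma 4.5 applies to $V=W_0\cup e(W_0)$, which is thus immune. Let $x\in W_0$ be moved by $e$, and let $C=W_0\setminus\{x\}$.

Consider any lower cover $\deg(V\setminus\{y\})$ of $\mathbf v$. If $y\notin W_0\cap e(W_0)$, it is above $\mathbf w_0$. Otherwise $e(y)=y$, so $y\in C$. Every embedding $f$ of $C$ into $V$ satisfies $f(w)\in\{w,e(w)\}$ for almost all $w$. Letting $w$ tend to $y$ gives $f(y)=y$. In this case the lower cover is not above $\mathbf c$. Hence the displayed condition fails. ■

**Lemma 5.3.** *Let $U$ be proper, $A$ a non-empty task, and $\mathcal E$ a countable family of infinite tasks. Put $Z=A\times(\mathcal R\setminus\{\bar0\})$. There is an anchor $W'\subseteq Z$, dense in $Z$ and including no member of $\mathcal E$, such that $(W'',W''\cup U'')$ is a frame whenever $W''\cong W'$ and $U''\le U$.*

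*Proof.* For $m\in\mathcal M$ and each basic open set $O$ meeting $Z$, let
$$B_{m,O}=\{z\in O\cap Z\mid m(z)\text{ is undefined or not in }U\}.$$
Every cofinite subset of $O\cap Z$ includes a copy of $\mathcal R$, obtained by fixing the first component. Since $U$ is proper, $B_{m,O}$ is infinite. Apply lemma 4.4 to these sets and $\mathcal E$. The resulting $W'$ is an anchor dense in $Z$, and no non-empty open subset of $W'$ embeds into $U$.

Suppose a non-identity embedding maps a cofinite subset of $W''$ into $W''\cup U''$. The moved points form an infinite open subset of $W''$, and only finitely many are moved into $W''$. The others form a non-empty open subset embedded into $U''$, a contradiction. ■

Taking $A=U$ and $U''=A\times\{\bar0\}$, we obtain:

$$\text{every non-empty proper task has a copy of the form }P(W,U).\tag{5.1}$$

**Lemma 5.4.** *Let $(W,U)$ be a frame. For $x\in P(W,U)$, put $\mathbf w_x=\deg(W\cup\{x\})$.*

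(a) *A subset $V$ of $U$ has degree above $\mathbf w$ iff $W\subseteq V$. For such $V$, we have $\mathbf w_x\le\mathbf v$ iff $x\in V$.*

(b) *The map $x\mapsto\mathbf w_x$ is a bijection from $P(W,U)$ onto the set of upper covers of $\mathbf w$ that are below $\mathbf u$ and differ from $\mathbf w+1$.*

*Proof.* An embedding of $W\cup\{x\}$ into $U$ fixes $W$ pointwise, and hence fixes $x$. With the definition of a frame, this gives (a) and injectivity in (b).

Each $\mathbf w_x$ is an upper cover of $\mathbf w$. It differs from $\mathbf w+1$ by lemma 4.2(b), as $W\cup\{x\}$ has no isolated point. Conversely, by (a) and lemma 4.2(c), an upper cover below $\mathbf u$ has the form $\deg(W\cup\{x\})$ with $x\in U\setminus W$. It equals $\mathbf w+1$ unless $x\in\overline W$. ■

Thus the points of a frame, and arbitrary sets of them, are named by degrees. We next name maps.

**Definition 5.5.** A *link* from a frame $(\mathbf w,\mathbf u)$ to a frame $(\mathbf w',\mathbf u')$ is a degree $\mathbf h\ge\mathbf u,\mathbf u'$ such that $(\mathbf w,\mathbf h)$ and $(\mathbf w',\mathbf h)$ are frames.

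Choose embeddings $i:U\to H$ and $i':U'\to H$. For $x\in P(W,U)$ and $x'\in P(W',U')$, put $\ell_{\mathbf h}(x)=x'$ iff $i(x)=i'(x')$. The partial map $\ell_{\mathbf h}$ is an embedding. It is definable from the five degrees involved, since $\ell_{\mathbf h}(x)=x'$ is equivalent to the following.

> Among the degrees below $\mathbf h$ and above both $\mathbf w$ and $\mathbf w'$, the same ones lie above $\mathbf w_x$ as above $\mathbf w'_{x'}$, and at least one does not lie above $\mathbf w_x$.

Indeed, by lemma 5.4(a), these degrees are those of the sets $V$ with $i(W)\cup i'(W')\subseteq V\subseteq H$. The two comparisons test whether $i(x)\in V$ and whether $i'(x')\in V$. If $i(x)=i'(x')$, the tests agree, and $i(W)\cup i'(W')$ fails them. Conversely, take $V$ failing both tests. Then $V\cup\{i(x)\}$ must contain $i'(x')$, so $i(x)=i'(x')$.

**Lemma 5.6.** *Let $(W,U)$ be a frame with point set $P$. Let $\emptyset\ne A\subseteq P$, let $f:A\to P$ be an embedding, and let $T$ be a task. There are a frame $(W',U')$ and links $\mathbf h_1,\mathbf h_2$ to it from $(\mathbf w,\mathbf u)$ such that*

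(a) *$\ell_{\mathbf h_1}$ has domain $A$, and $\ell_{\mathbf h_2}^{-1}\circ\ell_{\mathbf h_1}=f$;*

(b) *$T\le U'$ implies $T\le^+A$.*

*Proof.* Write $S^0$ for $S\times\{\bar0\}$. Let $Z$ be as in lemma 5.3, and define the embedding $F(x,z)=(f(x),z)$ on $A\times\mathcal R$. Let $\mathcal E$ consist of the infinite sets among
$$m(S)\cap Z\qquad\text{and}\qquad F^{-1}(m(S))\cap Z,$$
where $m\in\mathcal M$, and $S$ is $T$ or a cofinite subset of $W$. Take $W'$ from lemma 5.3, and put
$$U'=W'\cup A^0,\qquad H_1=W'\cup U^0,\qquad H_2=F(W')\cup U^0.$$
By that lemma, $(W',U')$, $(W',H_1)$ and $(F(W'),H_2)$ are frames. Also, $P(W',U')=A^0$.

We check that $(W^0,H_1)$ and $(W^0,H_2)$ are frames. Let $m$ embed a cofinite $W_0\subseteq W$ into $H_1$ or $H_2$. By the choice of $\mathcal E$, only finitely many points of $m(W_0)$ have a non-zero second component. They form an open subset of $m(W_0)$, which has no isolated points, so there are none. Hence $m$ maps into $U^0$. Since $(W,U)$ is a frame, $m(w)=(w,\bar0)$ for all $w\in W_0$.

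Now embed $U$ into both $H_1$ and $H_2$ by $u\mapsto(u,\bar0)$. Embed $U'$ into $H_1$ by inclusion and into $H_2$ by $F$. Then $\mathbf h_1,\mathbf h_2$ are links. Their maps have domains $A$ and $f(A)$, and $\ell_{\mathbf h_1}(x)=(x,\bar0)=\ell_{\mathbf h_2}(f(x))$ for $x\in A$. This gives (a).

A copy of $T$ in $U'$ has only finitely many points in $W'$, again by the choice of $\mathcal E$. These points lie outside the closure of $A^0$. Lemma 3.3(b) gives (b). ■

**Theorem 5.7.** *Uniformly in a frame $(\mathbf w,\mathbf u)$ with point set $P$, first-order formulas over $\mathcal D$ can quantify over the elements of $P$, all subsets of $P$, and exactly the embeddings between subsets of $P$. They can express membership and application. They can also express a relation $T\trianglelefteq A$, between degrees $\mathbf t$ and non-empty $A\subseteq P$, such that*
$$T\le A\ \Rightarrow\ T\trianglelefteq A\ \Rightarrow\ T\le^+A.$$
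*If $A$ has an isolated point, then $T\trianglelefteq A$ iff $T\le^+A$.*

*Proof.* Elements and subsets are given by lemma 5.4 and proposition 4.7. For a frame $(\mathbf w',\mathbf u')$ and two links to it, let $(\mathbf w',\mathbf u',\mathbf h_1,\mathbf h_2)$ name $\ell_{\mathbf h_2}^{-1}\circ\ell_{\mathbf h_1}$. Every named map is an embedding, and every non-empty embedding is named, by lemma 5.6(a). Let all other quadruples name the empty map.

Define $T\trianglelefteq A$ to mean that $\mathbf t\le\mathbf u'$ for every frame $(\mathbf w',\mathbf u')$ to which there is a link $\mathbf h$ with $A\subseteq\mathrm{dom}(\ell_{\mathbf h})$. For such a frame $A\le U'$, which gives the first implication. The second follows from lemma 5.6 with $f=\mathrm{id}_A$.

Suppose $A$ has an isolated point, and consider such a frame and link. Some open set meets $\ell_{\mathbf h}(A)$ in exactly one point. That point is in $\overline{W'}\setminus W'$, so the open set contains infinitely many points of $W'$. None of them is in the closure of $\ell_{\mathbf h}(A)$. Hence $A+n\le U'$ for every $n$, and $T\le^+A$ implies $T\trianglelefteq A$. ■

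## 6. Coding tasks

We now use theorem 5.7 to say *which* task a set of points is a copy of. The first step shows that $\mathbb N\times X$ is determined by the embeddings between its subsets.

**Lemma 6.1.** *Let $X$ and $Q$ be tasks, and let $\pi:\mathbb N\times X\to Q$ be a bijection. Suppose that, for every partial injection $f$ of $\mathbb N\times X$ into itself, $f$ is an embedding iff $f^\pi=\pi\circ f\circ\pi^{-1}$ is. Then $\pi$ is an embedding.*

*Proof.* We first show that $D$ is decidable in $\mathbb N\times X$ iff $\pi(D)$ is decidable in $Q$. Let $d_i(n,g)=(2n+i,g)$ for $i=0,1$. Let $d_D$ agree with $d_1$ on $D$ and with $d_0$ elsewhere.

If $D$ is decidable, then $d_D$ is an embedding, so $d_D^\pi,d_0^\pi,d_1^\pi$ are computable. Given $q$, find an argument at which $d_0^\pi(q)$ and $d_1^\pi(q)$ differ. The value of $d_D^\pi(q)$ there decides whether $q\in\pi(D)$. In particular, the ranges of $d_0^\pi$ and $d_1^\pi$ are decidable in $Q$.

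Conversely, let $\pi(D)$ be decidable. Then $d_D^\pi$ is computable, and so is its inverse, because those two ranges are decidable. Hence $d_D$ is computable, and the parity of the first value of its output decides $D$.

Let $s(n,g)=(n+1,g)$. From $\pi(n,g)$ we compute $n$ and $\pi(0,g)$, by applying $(s^\pi)^{-1}$ until we reach the decidable set $\pi(\{0\}\times X)$. From $n$ and $\pi(0,g)$ we compute $\pi(n,g)$ by iterating $s^\pi$. Consider
$$D=\{(\langle i,j\rangle,g)\mid g\in X,\ g(i)=j\},\qquad D'=\{(\langle i,j\rangle,g)\mid g\in X,\ \pi(0,g)(i)=j\}.$$

Since $D$ is decidable, so is $\pi(D)$. From $\pi(0,g)$ we obtain $g(i)$ as the $j$ with $\pi(\langle i,j\rangle,g)\in\pi(D)$. Thus $\pi^{-1}$ is computable.

The set $\pi(D')$ is decidable, since $n$ and $\pi(0,g)$ are computable from $\pi(n,g)$. Hence $D'$ is decidable. So $\pi(0,g)$ is computable from $g$, and $\pi$ is computable. ■

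**Definition 6.2.** Consider a frame with point set $P$, a set $Q\subseteq P$, and an embedding $\sigma:Q\to Q$. Call the elements of $Q\setminus\sigma(Q)$ *roots*. A *chart* consists of these data, a root $r$ and a set $L\subseteq Q$, subject to the following conditions.

(a) No proper subset of $Q$ contains all roots and is closed under $\sigma$. For each root $q$ there is exactly one $n$, denoted $\nu(q)$, with $\sigma^n(q)\in L$.

(b) The functions $\varphi_{\nu(q)}$, for roots $q$, are total and pairwise distinct. The set $X$ of these functions is the task *coded* by the chart.

(c) The bijection $\pi:\mathbb N\times X\to Q$ given by $\pi(n,\varphi_{\nu(q)})=\sigma^n(q)$ satisfies the hypothesis of lemma 6.1.

**Proposition 6.3.** *Charts are named by a definable set of tuples of degrees. Each chart uniformly interprets the standard model of second-order arithmetic, together with the index set of its coded task $X$. For tasks $Y\subseteq X$ that have an isolated point and are given in this model, the relation $T\le^+Y$ is uniformly definable. Every non-empty proper task is coded by some chart.*

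*Proof.* We use the quantifiers of theorem 5.7. The orbit of a point is the least set containing it and closed under $\sigma$. So orbits, their natural orderings, and condition (a) are expressible. Under (a), every element of $Q$ is uniquely $\sigma^n(q)$ for a root $q$.

Identify $\sigma^n(r)$ with $n$. We can quantify over all sets of these numbers. Since all finite bijections are embeddings, we can say that two finite sets have the same size. This defines addition. Set quantification then defines divisibility, and multiplication is defined using
$$\mathrm{lcm}(a,a+1)=a^2+a,\qquad (a+b)^2=a^2+2ab+b^2.$$

Comparing sizes of initial segments of orbits defines the map $\sigma^n(q)\mapsto n$. Hence $\nu$ is definable, and (b) is expressible. Under (b), the map $\sigma^n(q)\mapsto\langle n,\nu(q)\rangle$ is a definable injection of $Q$ into the numbers. We can therefore quantify over all partial injections $f$ of $\mathbb N\times X$. That $f$ is an embedding is an arithmetical property of its code. That $f^\pi$ is an embedding is expressible by theorem 5.7. So (c) is expressible.

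By lemma 6.1, the definable set of points $\pi(\{0\}\times Y)$ is a copy of $Y$. Theorem 5.7 now defines $T\le^+Y$.

Finally, let $X$ be non-empty and proper. Then $\mathbb N\times X$ is proper, so by (5.1) it has a copy that is the point set of a frame. Let $Q$ be this copy and $\sigma$ its successor map. Choose any root $r$, and let $L$ select one program for each member of $X$. ■

**Theorem 6.4.**

(a) *Every analytical relation on tasks that is invariant under $\equiv^+$ in each argument is definable.*

(b) *Every automorphism $\Phi$ of $\mathcal D$ satisfies $\Phi(\mathbf t)\equiv^+\mathbf t$ for all $\mathbf t$.*

(c) *The first-order theory of $\mathcal D$ is many-one equivalent to true second-order arithmetic.*

*Proof.* In this proof, $Y$ ranges over tasks that have an isolated point and are subsets of the task coded by a chart.

We claim that $S\le^+T$ iff, for every chart and every $Y$, $T\le^+Y$ implies $S\le^+Y$. The forward direction is transitivity. For the converse, take $X=Y=T+1$ if $T$ is proper; otherwise $S\le T$ anyway. So $\le^+$ is definable. Hence $T\equiv^+Y$ is definable uniformly in the chart, since it says that $S\le^+T\Leftrightarrow S\le^+Y$ for all $S$.

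Regarding (a): Let $R$ be the relation. For proper $T_1,\ldots,T_k$, it holds iff there are a chart and $Y_1,\ldots,Y_k$ such that $T_i\equiv^+Y_i$ for all $i$, and $R(Y_1,\ldots,Y_k)$ holds in the model of the chart. Indeed, a chart coding the proper task $\bigcup_i(\{i\}\times(T_i+1))$ supplies suitable $Y_i$. The tasks that are not proper form the greatest degree. We handle them by distinguishing finitely many cases and substituting $\mathcal R$ into $R$.

Regarding (b): The greatest degree is fixed. For proper $T$, choose a chart coding $X=T+1$. Its image under $\Phi$ is a chart. For each fixed $p$, the statement $\varphi_p\in X$ is a first-order property of the chart, so the image also codes $X$. Applying $\Phi$ to the formula for $T\equiv^+X$ gives the claim.

Regarding (c): Charts translate second-order arithmetic into $\mathcal D$. Conversely, $\le$ is an arithmetical relation on index sets. ■

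## 7. Automorphisms and definable criteria

Theorem 6.4 leaves an ambiguity of finitely many isolated points. We show that this ambiguity is real, and then prove the definability theorem.

**Lemma 7.1.** *Suppose $\mathrm{Iso}(T)$ is a copy of neither $\mathrm{Iso}(S)$ nor $\mathrm{Iso}(S)+1$. Then*
$$S\le T\iff S+1\le T\qquad\text{and}\qquad T\le S\iff T\le S+1.$$

*Proof.* If $S\le T$, lemma 3.3(e) gives $S+1\le T$. If $T\le S+1$, it gives $T+1\le S+1$, and lemma 3.3(d) gives $T\le S$. The other implications follow from $S\le S+1$. ■

**Lemma 7.2.** *If $K$ has no isolated points, then the degrees $\equiv^+$-equivalent to $\mathbf k$ are $\mathbf k,\mathbf k+1,\mathbf k+2,\ldots$. This sequence is constant or strictly increasing.*

*Proof.* Let $T\equiv^+K$. From $T\le^+K$ we get $T\cong T_0+j$ for some $T_0\subseteq K$ and some $j$. A copy of $K$ in $T_0+n$ avoids the added points, so $K\le^+T$ gives $K\le T_0$. Hence $\mathbf t=\mathbf k+j$. The last assertion follows from lemma 3.3(d). ■

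Note that a task with exactly $j$ isolated points, where $j$ is finite, is a copy of $K+j$ for some such $K$, possibly empty.

**Theorem 7.3.** *The order $\mathcal D$ has $2^{2^{\aleph_0}}$ automorphisms. The degree of $S$ is fixed by all of them iff $\mathrm{Iso}(S)$ is finite or $S+1\le S$.*

*Proof.* Let $\mathcal H$ be a set of infinite tasks closed under $\equiv^+$. Define
$$\Phi_{\mathcal H}(S)=\begin{cases}S+1,&\text{if }\mathrm{Iso}(S)\in\mathcal H,\\ S,&\text{otherwise.}\end{cases}$$
Then $S\le T$ iff $\Phi_{\mathcal H}(S)\le\Phi_{\mathcal H}(T)$. This follows from lemma 3.3(d) if both tasks fall under the first case, and from lemma 7.1 if exactly one does. A task falling under the first case is a copy of the image of the task obtained by deleting one of its isolated points. Hence $\Phi_{\mathcal H}$ induces an automorphism of $\mathcal D$.

Take continuum many pairwise almost disjoint infinite subsets of an infinite independent subset of $\mathcal N$. They are pairwise inequivalent under $\equiv^+$. Each such subset $C$ satisfies $\mathrm{Iso}(C)=C$ and $C<C+1$. By choosing $\mathcal H$, we can move any prescribed subfamily of their degrees and fix the rest. This gives $2^{2^{\aleph_0}}$ automorphisms, the maximum possible.

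If $\mathrm{Iso}(S)$ is infinite and $S+1\not\le S$, then some $\Phi_{\mathcal H}$ moves $\mathbf s$. Conversely, by theorem 6.4(b), every automorphism permutes the $\equiv^+$-class of $\mathbf s$. If $S+1\le S$, then $\mathbf s$ is the greatest element of this class. If $\mathrm{Iso}(S)$ is finite, the class is well-ordered, by lemma 7.2. In both cases $\mathbf s$ is fixed. ■

*Proof of theorem 3.4.* '$\Rightarrow$': Condition (a) holds because $\le$ is arithmetical. Suppose (b) fails. For each $n$, choose $S_n\in\mathfrak S$ with at least $n$ isolated points and $S_n+1\notin\mathfrak S$.

Fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. Call a sequence $(T_n)$ of tasks *rich* iff, for every $k$, the set of $n$ such that $T_n$ has at least $k$ isolated points belongs to $\mathcal U$. Send each rich sequence $(T_n)$ to $(T_n+1)$, and fix the other sequences.

This map preserves and reflects $\le$ modulo $\mathcal U$. For two rich sequences, use lemma 3.3(d). If exactly one is rich, then on a set in $\mathcal U$ its terms have more isolated points than those of the other, and lemma 7.1 applies. Deleting an isolated point preserves richness, so the map induces an automorphism of the ultrapower $\mathcal D^{\mathbb N}/\mathcal U$.

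This automorphism sends $(\mathbf s_n)$ to $(\mathbf s_n+1)$. By Łoś's theorem, a formula defining $\mathfrak S$ would hold of the first and fail of the second, a contradiction.

'$\Leftarrow$': Let $n$ be as in (b). Put
$$\mathfrak S_\infty=\{T\mid\forall j:T+j\in\mathfrak S\}$$
and, for $j<n$,
$$\mathfrak S_j=\{T\mid\exists K:\mathrm{Iso}(K)=\emptyset,\ T\equiv^+K,\ K+j\in\mathfrak S\}.$$
These sets are analytical and $\equiv^+$-invariant. By theorem 6.4(a) they are definable, as is $\equiv^+$. It therefore suffices to show that $T\in\mathfrak S$ iff one of the following holds.

(i) $T\in\mathfrak S_\infty$.

(ii) For some $j<n$, we have $T\in\mathfrak S_j$, and at most $j$ degrees in the $\equiv^+$-class of $\mathbf t$ lie strictly below $\mathbf t$.

Let $T\in\mathfrak S$. If $T$ has at least $n$ isolated points, repeated use of (b) gives (i). Otherwise $T\cong K+j$ with $j<n$ and $\mathrm{Iso}(K)=\emptyset$, and lemma 7.2 gives (ii).

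Conversely, (i) implies $T\in\mathfrak S$. Under (ii), let $K$ witness $T\in\mathfrak S_j$. Lemma 7.2 gives $T\le K+j\in\mathfrak S$, so $T\in\mathfrak S$. ■

**Corollary 7.4.** *The degree of $S$ is definable iff it is analytical, as a set of tasks, and either $\mathrm{Iso}(S)$ is finite or $S+1\le S$.*

*Proof.* A definable degree is analytical and is fixed by all automorphisms, so theorem 7.3 gives necessity. For sufficiency, apply theorem 3.4 to $\{T\mid T\le S\}$, whose greatest degree is $\mathbf s$. If $S+1\le S$, take $n=0$. If $\mathrm{Iso}(S)$ is finite, take $n=|\mathrm{Iso}(S)|+1$ and use lemma 3.3(e). ■

For example, the degree of an infinite arithmetical immune subset of $\mathcal N$ is analytical but not definable.

## 8. Specific function learning criteria

We finish with the standard criteria. In the $k$-out-of-$l$ *team* version of a criterion, there are $l$ learners, and at least $k$ must succeed on each function of the task.

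**Corollary 8.1.** *The learnable degrees are definable for* **Fin**, **Ex**, **Bc**, *for* **Ex** *with any fixed finite bound on mind changes, and for all team versions of these. The degree of the epitomizers is definable for each of these criteria that has any, in particular for* **Fin**, **Ex** *and* **Bc**.

*Proof.* Each set of learnable tasks is analytical. To see that it is downward closed, let $\Theta,\hat\Theta$ witness $S\le T$. Run a learner for $T$ on the part of $\Theta(g)$ computed so far, and replace each conjecture $p$ by a program for $\hat\Theta(\varphi_p)$ depending only on $p$. This preserves success and adds no mind changes. Each set is closed under $S\mapsto S+1$, since the first value identifies the added function. Theorem 3.4 applies with $n=0$, and the epitomizers form the greatest learnable degree. ■

For **Ex** there is also a definition that needs no coded arithmetic. It says that the learnable tasks are those bounded by a single orbit.

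**Theorem 8.2.** *A task $T$ is* **Ex**-*learnable iff there are a frame, a point $x$ of it, and an embedding $f$ between sets of its points, such that $T\trianglelefteq A$ for the least set $A$ containing $x$ and closed under $f$.*

*Proof.* '$\Leftarrow$': The set $A$ is finite or is enumerated by the uniformly computable sequence $x,f(x),f(f(x)),\ldots$. So it is **Ex**-learnable by enumeration [1]. By theorem 5.7, $T\le A+n$ for some $n$, and $T$ is **Ex**-learnable.

'$\Rightarrow$': Let $B$ consist of the $\{0,1\}$-valued functions of finite support, read as binary numerals with the least significant digit first. Adding one is an embedding of $B$ into itself, and $B$ is the orbit of $\bar0$ under it. Sending $g$ to the characteristic function of $\{\langle i,j\rangle\mid j<g(i)\}$ embeds $\mathcal S_{\rm FinSup}$ into $B$. Hence $T\le B$, by theorem 2.1.

The task $B$ is proper, since it is **Ex**-learnable and $\mathcal R$ is not [1]. By (5.1), some copy $A$ of $B$ is the point set of a frame. This copy is a single orbit, and $T\trianglelefteq A$ by theorem 5.7. ■
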